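# THE COST MATRIX OF MULTIVARIATE ADAPTIVE STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $y=M(x)+\varepsilon$ in $d$ dimensions, the cost of searching for a zero of $M$ is naturally a matrix, $\sum_1^n M(x_i)M(x_i)^T$. Let the errors be normal, and let $M$ be continuous on a ball, with a single nondegenerate zero and an outward condition on the boundary. We construct one design, free of $M$, $n$ and the error covariance, with the following property. The standardized cost matrix, divided by $\log n$, falls outside any given compact set that is decreasing in the matrix order with probability at most $n^{-r+o(1)}$, where $2r$ is the squared Bures–Wasserstein distance from the identity to the complement of the set. In regular translation families, and for almost every root, the cost matrix of this design satisfies a full large deviation principle, and no design has a larger exponent for any such set, even if only the root is unknown. For independent linear experiments and a nondiagonal positive definite quadratic cost, every design that keeps the experiments apart has a strictly smaller exponent at almost every root.

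*Key words and phrases.* Adaptive design, stochastic approximation, logarithmic cost, large deviations, Bures–Wasserstein distance, defensive forecasting.

## 1. Introduction.

Our setting is the regression model

$$y_i=M(x_i)+\varepsilon_i,\qquad i=1,2,\dots,\tag{1.1}$$

in which $x_i,y_i\in\mathbb R^d$ and the $\varepsilon_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite. A *design* specifies each level $x_i$ as a Borel function of the earlier responses and of an independent random seed. Let $J$ be the closed unit ball. We consider the following conditions on $M$:

$$M\text{ is continuous on }J\text{ and has exactly one zero }\theta\text{ there};\tag{1.2}$$

$$\text{the Jacobian }\beta=M'(\theta)\text{ exists and is nonsingular};\tag{1.3}$$

$$x^T\Sigma^{-1}M(x)>0\quad\text{whenever }|x|=1.\tag{1.4}$$

No monotonicity or stability is required inside $J$.

Think of $x_i$ as the doses of $d$ drugs and of $y_i$ as $d$ responses whose means should be zero. For $d=1$, Lai and Robbins [8] introduced the cost $\sum_1^n(x_i-\theta)^2$ and showed that it can be made to grow like $(\sigma^2/\beta^2)\log n$ without knowledge of $\beta$. With several responses there are many ways to weigh one against another, and we retain them all by working with the *cost matrix*

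$$G_n=\sum_1^n\mu(x_i)\mu(x_i)^T,\qquad \mu=\Sigma^{-1/2}M.\tag{1.5}$$

If $M$ is linear, every quadratic cost in the $x_i-\theta$ is a linear function of $G_n$. If moreover $\beta$ is known, one can use the design

$$x_{i+1}=\bar x_i-\beta^{-1}\bar y_i ,\tag{1.6}$$

for which $G_n/\log n\to I$ a.s. by Corollary 1 of [8]. This design makes no reference to the weights given to the responses.

Now suppose that the experimenter is concerned with the risk of an unacceptable cost matrix. Matrices are only partially ordered, so one might expect that protection against one kind of excess must be paid for by exposure to another. Is there one design that is best for every notion of an unacceptable cost?

Write $G\preceq G'$ if $G'-G$ is nonnegative definite. A *budget* is a nonempty compact set $\mathcal B$ of nonnegative definite matrices such that $0\preceq G\preceq G'\in\mathcal B$ implies $G\in\mathcal B$. It need not be convex. Complements and interiors are taken within the nonnegative definite matrices. With $\|\cdot\|$ the Frobenius norm, put

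$$R(G)=\tfrac12\|G^{1/2}-I\|^2,\qquad R(\mathcal A)=\inf_{G\in\mathcal A}R(G).\tag{1.7}$$

Thus $2R(G)$ is the squared Bures–Wasserstein distance from $G$ to $I$, that is, the squared quadratic Wasserstein distance between $N(0,G)$ and $N(0,I)$ (cf. [1]).

To compare designs we let the root vary. Call $g:\mathbb R^d\to\mathbb R^d$ *regular* if it is Lipschitz, is continuously differentiable near $0$, and satisfies $g(0)=0$ and $\inf_{z\ne0}|g(z)|/|z|>0$. Let $P_\theta$ refer to $M(x)=g(x-\theta)$. Let $\Theta(g)$ be the open set of interior points $\theta$ of $J$ for which this $M$ satisfies (1.4); it then satisfies (1.2) and (1.3) as well. "Almost every" refers to Lebesgue measure.

**THEOREM 1.** *There is a design $\mathcal D$ with levels in $J$, depending only on $d$, that has the following properties for every $\Sigma$.*

(i) *If $M$ satisfies (1.2)–(1.4), then for every budget $\mathcal B$,*

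$$P[G_n/\log n\notin\mathcal B]\le n^{-R(\mathcal B^c)+o(1)}.\tag{1.8}$$

(ii) *Let $g$ be regular. For almost every $\theta\in\Theta(g)$ and every Borel set $\mathcal A$,*

$$-R(\mathcal A^\circ)\le\liminf\frac{\log P_\theta[G_n/\log n\in\mathcal A]}{\log n}\le\limsup\frac{\log P_\theta[G_n/\log n\in\mathcal A]}{\log n}\le-R(\bar{\mathcal A}).\tag{1.9}$$

*For the same $\theta$,*

$$\sum_1^n(x_i-\theta)(x_i-\theta)^T/\log n\to\beta^{-1}\Sigma(\beta^{-1})^T\quad\text{a.s.}\tag{1.10}$$

The next theorem shows that the exponent in (1.8) is the largest possible, so the answer to our question is yes.

**THEOREM 2.** *Let $g$ be regular. Consider any design, which may depend on $g$ and $\Sigma$ and may use levels anywhere in $\mathbb R^d$. For almost every $\theta\in\mathbb R^d$, every budget $\mathcal B$ satisfies*

$$P_\theta[G_n/\log n\notin\mathcal B]\ge n^{-R(\mathcal B^c)-o(1)},\tag{1.11}$$

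$$P_\theta[G_n/\log n\in\mathcal B]\le n^{-R(\mathcal B)+o(1)}.\tag{1.12}$$

The exceptional set is unavoidable, since a constant design has zero cost at one root. By (1.9), $\mathcal D$ also attains (1.12) when $\mathcal B$ is the closure of its interior. On this scale it therefore also has the best chance of meeting a budget that is too small to contain $I$.

For example, separate limits $G_{jj}\le c_j$ with all $c_j>1$ give the exponent $\min_j\frac12(c_j^{1/2}-1)^2$. For the budget $\operatorname{tr}WG\le c$, with $W$ positive definite and $c>\operatorname{tr}W$, the exponent is

$$R_W(c)=\tfrac12\|A_*-I\|^2,\qquad A_*=(I-\lambda W)^{-1},\tag{1.13}$$

where $\lambda\in(0,1/\lambda_{\max}(W))$ solves $\operatorname{tr}WA_*^2=c$. Indeed, $A_*$ minimizes the convex function $\|A-I\|^2-\lambda\operatorname{tr}A^TWA$.

These exponents cannot in general be reached by putting one-dimensional designs side by side, even when the experiments are unrelated. Call a design *separable* if, for each $j$, the $j$th coordinate of $x_i$ depends only on the seed and on the $j$th coordinates of the earlier responses.

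**THEOREM 3.** *Let $d\ge2$, $\Sigma=\sigma^2I$ and $g(z)=\beta z$, where $\sigma$ and $\beta$ are known positive numbers. Let $W$ be positive definite and not diagonal, and let $c>\operatorname{tr}W$. There is $\delta>0$ such that, for every separable design and almost every $\theta$,*

$$P_\theta[\operatorname{tr}WG_n>c\log n]\ge n^{-R_W(c)+\delta}\quad\text{for all large }n.$$

Here $\Theta(g)$ is the whole interior of $J$. So $\mathcal D$, which does not know that the experiments are independent, has a strictly larger exponent than (1.6) and than every other separable design, including those tuned to $W$ and $c$.

**REMARKS.** (a) First-order cost laws for adaptive schemes are due to Lai and Robbins [8], [9] and, in several dimensions, to Wei [16]. For self-tuning regulators see Guo [3] and the recent almost sure refinements of Liu [11]. Large deviations at speed $\log n$ have been studied for logarithmic averages of a given process (see [4]), without optimization over designs. Fan and Glynn [2] show that in bandit problems first-order efficiency forces heavy regret tails.

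(b) The closest optimality results known to us concern filtering with an exponential-quadratic criterion [6], [14]. There the model is linear and known, and the optimal filter changes with the criterion. That dependence suggests the effect in Theorem 3. Merhav [12] gives the general principle that a strategy which adapts to tilted laws can be asymptotically optimal for many exponential moments at once. Theorems 1 and 2 treat an unknown nonlinear $M$ and all budgets together, convex or not.

(c) For nonlinear $M$ our exponents concern the response cost (1.5); for the cost in $x_i-\theta$ we claim only (1.10). The design $\mathcal D$ solves a fixed point problem at each stage, and we make no claim about its computation or its behavior in small samples.

Section 2 constructs $\mathcal D$. Section 3 proves Theorem 1 and (1.12), and Section 4 proves (1.11) and Theorem 3.

## 2. Construction and basic inequalities of the design.

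Let $\mathcal K$ be the convex cone of continuous $f:J\to\mathbb R^d$ with $x\cdot f(x)\ge0$ for $|x|=1$. Fix a dense sequence $(u^m,v^m,F^m)$ in $\mathbb R^d\times\mathbb R^d\times C(J,\mathbb R^{d\times d})$. For $k\ge1$ and $t\in k^{-2}\mathbb Z^d$, put

$$\phi_{k,t}(x)=\min\{1,(k|x-t|-1)^+\},\qquad\psi_{k,t}=1-\phi_{k,t}.$$

For $t\in J\cap k^{-2}\mathbb Z^d$, $m\le k$ and $s\in[-1,1]\cap e^{-k/2}\mathbb Z$, consider the functions

$$f(x)=\psi_{k,t}(x)\{v^m\cdot(x-t)-s\}\,u^m,\tag{2.1}$$

$$f(x)=k^{-4/5}\phi_{k,t}(x)F^m(x)(x-t).\tag{2.2}$$

Retain those that lie in $\mathcal K$ and satisfy $\sup|f|\le\frac12k^{-3/4}$. We call them the *local* and the *global tests of order $k$*, respectively. Tests with different indices are counted as different.

Spread mass $1/(4k^2)$ evenly over each of these two finite families. The resulting weights $\pi(f)$ have total mass at most $1$, and

$$\log\frac1{\pi(f)}\le\begin{cases}k/2+O(\log k)&\text{for local tests of order }k,\\ O(\log k)&\text{for global tests of order }k.\end{cases}\tag{2.3}$$

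Let $\tilde y_i$ be the projection of $y_i$ on the ball of radius $(\log i)^{2/3}$ about $0$. A test of order $k$ is *active* at stage $i$ if $i\le e^k$. Put $w_0(f)=1$, and let

$$w_i(f)=w_{i-1}(f)\{1+\tilde y_i\cdot f(x_i)\}$$

if $f$ is active and $w_i(f)=w_{i-1}(f)$ otherwise. The design $\mathcal D$ takes $x_i$ to be the lexicographically first zero in $J$ of

$$\bar f_i=\sum_{f\text{ active at stage }i}\pi(f)\,w_{i-1}(f)\,f.\tag{2.4}$$

We use the following notation in this section and the next. Put $Y_i=\Sigma^{-1/2}y_i$, $\mu_i=\mu(x_i)$ and $\beta_0=\Sigma^{-1/2}\beta$. Let $\mathcal F_i$ be generated by the seed and $y_1,\dots,y_i$. The ratio $|\mu(x)|/|x-\theta|$ is bounded away from $0$ and $\infty$, on $J$ under (1.2) and (1.3), and on $\mathbb R^d$ when $g$ is regular.

A sequence of stopping times $N=N_k$ is *admissible* if, for some constant $K$,

$$N\le e^k\quad\text{and}\quad\operatorname{tr}G_N\le Kk .$$

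Since $G_{n+1}$ is $\mathcal F_n$-measurable, the largest $n\ge0$ satisfying these two inequalities is such a stopping time. We denote it by $N^*$.

For sequences of random variables indexed by $k$, write $U\lesssim V$ if

$$k^{-1}\log P[U>V+\delta k]\to-\infty\quad\text{for every }\delta>0.$$

These relations can be added, chained and multiplied by positive constants.

From now on $t$ is the point of $k^{-2}\mathbb Z^d$ obtained by rounding down the coordinates of $\theta$. We drop the subscripts $k,t$ and write $\phi_i=\phi(x_i)$ and $\psi_i=\psi(x_i)$. For large $k$,

$$\psi(x)>0\Rightarrow|x-\theta|\le3/k,\qquad\phi(x)>0\Rightarrow|x-\theta|\ge1/(2k).\tag{2.5}$$

For a unit vector $u$ put

$$X(u)=\sum_1^N\psi_i(u\cdot\mu_i)(u\cdot Y_i),\qquad C(u)=\sum_1^N\psi_i(u\cdot\mu_i)^2.$$

**THEOREM 4.** *Assume (1.2)–(1.4), use the design $\mathcal D$, and let $N$ be admissible. Then for every unit vector $u$ and every $b>0$,*

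$$bX(u)-\tfrac12b^2C(u)\lesssim k/2.\tag{2.6}$$

*Moreover,*

$$\sum_1^N\phi_i\,\mu_i\cdot Y_i\lesssim0.\tag{2.7}$$

**REMARK.** Choosing $x_i$ so that a mixture of bets cannot gain is the defensive forecasting of Vovk, Takemura and Shafer [15]; see also the fixed point argument of Kakade and Foster [5]. Mixtures of products over several scales appear in Koolen and van Erven [7]. The choice specific to our problem is that the local tests have rank one. Each has a single parameter that must be resolved to accuracy $e^{-k/2}$. This gives the constant $k/2$ in every direction, rather than a bound $dk/2$ on a sum over directions.

The proof needs two lemmas.

**LEMMA 1.** *The design $\mathcal D$ is well defined, and $0<w_i(f)\le1/\pi(f)$ for all $i$ and $f$.*

**PROOF.** Every $f\in\mathcal K$ has a zero. Indeed, by Brouwer's theorem some $x$ equals the projection of $x-f(x)$ on $J$. Then either $f(x)=0$, or $|x|=1$ and $f(x)$ is a negative multiple of $x$, which is excluded in $\mathcal K$.

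Suppose that the $w_{i-1}(f)$ are positive and $\sum\pi w_{i-1}\le1$. Then (2.4) converges uniformly to a member of $\mathcal K$. Its zero set is nonempty and compact, and its first point is a Borel function of the data. For an active test of order $k$,

$$|\tilde y_i\cdot f(x_i)|\le\tfrac12k^{-1/12},\tag{2.8}$$

so $w_i(f)>0$. Finally, $\sum\pi w_i=\sum\pi w_{i-1}+\tilde y_i\cdot\bar f_i(x_i)\le1$. □

**LEMMA 2.** *For any design, let $N$ be admissible and let $r_i$ be $\mathcal F_{i-1}$-measurable vectors. If $\sum_1^N|r_i|^2\le\tau_kk$ for constants $\tau_k\to0$, then $|\sum_1^Nr_i\cdot Y_i|\lesssim0$.*

**PROOF.** By the Schwarz inequality, $|\sum_1^Nr_i\cdot\mu_i|\le(K\tau_k)^{1/2}k$. The exponential martingale gives

$$P\Big[\Big|\sum_1^Nr_i\cdot(Y_i-\mu_i)\Big|>\delta k\Big]\le2\exp\{-\delta^2k/(2\tau_k)\}.\qquad\square$$

**PROOF OF THEOREM 4.** For each $k$ let $f$ be a nonrandom test of order $k$, and put $c_i=\Sigma^{1/2}f(x_i)$. We have $\log(1+z)\ge z-(\frac12+|z|)z^2$ for $|z|\le\frac12$, and $|\tilde y_i\cdot f(x_i)|\le|Y_i\cdot c_i|$. Hence Lemma 1 and (2.8) give

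$$\sum_1^N\tilde y_i\cdot f(x_i)\le(\tfrac12+o(1))\sum_1^N(Y_i\cdot c_i)^2+\log\frac1{\pi(f)}.$$

Write $Y_i\cdot c_i=\mu_i\cdot c_i+|c_i|\xi_i$, with $\xi_i$ standard normal given $\mathcal F_{i-1}$. Since $|c_i|^2=O(k^{-3/2})$, we have $\sum_1^N(\mu_i\cdot c_i)^2=O(k^{-1/2})$.

Apply the bound $Ee^{s\xi^2}\le e^{s+2s^2}$, valid for $0\le s\le\frac14$, with $s=k^{5/4}|c_i|^2=O(k^{-1/4})$. The resulting supermartingale shows that

$$\sum_1^N|c_i|^2\xi_i^2\le(1+o(1))\sum_1^N|c_i|^2+1$$

outside an event of probability at most $\exp(-k^{5/4})$. Outside that event, therefore,

$$\sum_1^N\tilde y_i\cdot f(x_i)\le(\tfrac12+o(1))\sum_1^N|c_i|^2+\log\frac1{\pi(f)}+O(1),\tag{2.9}$$

where the $o(1)$ and $O(1)$ are nonrandom.

Next, $|y_i-\tilde y_i|\le Z_i=(|\varepsilon_i|+\sup_J|M|-(\log i)^{2/3})^+$. The $Z_i$ are independent. For each $\lambda>0$ we have $Ee^{\lambda Z_i}-1=O(\exp\{-c(\log i)^{4/3}\})$ with some $c>0$, and this is summable. Thus $\sum_1^\infty Z_i$ has all exponential moments, and

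$$\sum_1^N|y_i-\tilde y_i|\lesssim0.\tag{2.10}$$

To prove (2.6), let $f^*=b\psi\,(u\cdot\mu)\,\Sigma^{-1/2}u$. Choose $m=m_k\le k$ so that $u^m\to b\Sigma^{-1/2}u$ and $v^m\to\beta_0^Tu$. Let $s$ be a multiple of $e^{-k/2}$ nearest to $v^m\cdot(\theta-t)$. For large $k$ the function $f$ in (2.1) vanishes on the boundary of $J$ and is $O(1/k)$, so it is a test. By (1.3) and (2.5),

$$|f(x)-f^*(x)|\le o(1)|\mu(x)|+O(e^{-k/2})$$

uniformly on $J$. Hence $\sum_1^N|f(x_i)-f^*(x_i)|^2=o(k)$. Now Lemma 2, (2.3), (2.9) and (2.10) give

$$bX(u)=\sum_1^Ny_i\cdot f^*(x_i)\lesssim\tfrac12b^2\sum_1^N\psi_i^2(u\cdot\mu_i)^2+k/2.$$

Since $\psi_i^2\le\psi_i$, this proves (2.6).

To prove (2.7), write $\Sigma^{-1}M(x)=F(x)(x-\theta)$, where

$$F(x)=\Sigma^{-1}\big[\beta+\{M(x)-\beta(x-\theta)\}(x-\theta)^T/|x-\theta|^2\big],\qquad F(\theta)=\Sigma^{-1}\beta .$$

This $F$ is continuous. Choose $m=m_k\le k$ with $F^m\to F$ uniformly, and put $h(x)=\phi(x)F^m(x)(x-t)$. By (2.5) and $|t-\theta|=O(k^{-2})$,

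$$|h-\phi\,\Sigma^{-1}M|\le o(1)|\mu|\quad\text{on }J.$$

By (1.4), $k^{-4/5}h$ is therefore a global test for large $k$. Also $\sum_1^N|h(x_i)|^2=O(k)$. Outside the exceptional event, (2.3) and (2.9) give

$$\sum_1^N\tilde y_i\cdot h(x_i)\le O(k^{1/5})+O(k^{4/5}\log k)=o(k).$$

By (2.10) and Lemma 2 we may replace $\tilde y_i$ by $y_i$ and $h$ by $\phi\,\Sigma^{-1}M$, which yields (2.7). □

## 3. Large deviations of the cost matrix.

For a positive definite matrix $\alpha$ define the affine function

$$H_\alpha(G)=\tfrac12\operatorname{tr}\{(I-\alpha)(G-\alpha^{-1})\}.$$

Let $G\vee I$ and $G\wedge I$ be obtained from $G$ by replacing each eigenvalue $\gamma$ by $\max(\gamma,1)$ and $\min(\gamma,1)$, respectively. Take $\alpha$ with the same eigenvectors as $G$ and with eigenvalues $\gamma^{-1/2}$ or $1$, passing to a limit if $\gamma=0$. This gives

$$\sup_{\alpha\preceq I}H_\alpha(G)\ge R(G\vee I),\qquad\sup_{\alpha\succeq I}H_\alpha(G)\ge R(G\wedge I),\qquad\sup_\alpha H_\alpha(G)\ge R(G).\tag{3.1}$$

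By continuity, each supremum may be restricted to $\alpha$ with rational entries.

Given $\alpha$ and $a,K>0$, let $E_k$ be the event that

$$\operatorname{tr}G_n\le Kk\quad\text{and}\quad H_\alpha(G_n/k)\ge a\quad\text{for some }n\le e^k.$$

Let $E_k'$ be the same event with $n$ restricted to $e^{k-1}<n\le e^k$.

**THEOREM 5.** *Fix $\alpha$. The following bounds hold for all $a,K>0$.*

(i) *If $\alpha\preceq I$, the design is $\mathcal D$, and (1.2)–(1.4) hold, then $P(E_k)\le e^{-ak+o(k)}$.*

(ii) *If $\alpha\succeq I$, the design is arbitrary, and $g$ is regular, then $P_\theta(E_k')\le e^{-ak+o(k)}$ for almost every $\theta$.*

(iii) *If the design is $\mathcal D$ and $g$ is regular, then $P_\theta(E'_k)\le e^{-ak+o(k)}$ for almost every $\theta\in\Theta(g)$.*

*The exceptional sets do not depend on $a$ or $K$.*

**REMARK.** Directions in which the cost is too large are controlled by Theorem 4. Directions in which it is too small are controlled by a volume argument of the kind used by Rissanen [13].

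**PROOF.** Let $N$ be the smaller of $N^*$ and the first $n$ that realizes the event in question. Then $N$ is admissible, the event belongs to $\mathcal F_N$, and $H_\alpha(G_N/k)\ge a$ on it.

Write $\alpha=\sum b_ju_ju_j^T$ with orthonormal $u_j$. Let $\kappa=0$ in case (ii) and $\kappa=1$ otherwise. Define

$$\ell_j(b)=(b-1)X(u_j)-\tfrac12(b^2-1)C(u_j),\qquad D=\sum_1^N\phi_i\big(\tfrac12|\mu_i|^2-\mu_i\cdot Y_i\big).$$

For $S\subset\{1,\dots,d\}$ put

$$L_S=\sum_{j\notin S}\ell_j(b_j)+\sum_{j\in S}\{\ell_j(0)+k/2\}+\kappa D .$$

We first show that

$$kH_\alpha(G_N/k)\lesssim\max_SL_S,\tag{3.2}$$

and that in case (i) the maximum can be replaced by $L_\emptyset$. The left side equals

$$\sum_jh_j+\tfrac12\sum_1^N\phi_i\,\mu_i^T(I-\alpha)\mu_i,\qquad h_j=\tfrac12(1-b_j)\{C(u_j)-k/b_j\}.$$

In case (ii) the second sum is nonpositive. In the other cases it is at most $\frac12\sum_1^N\phi_i|\mu_i|^2$, which is $\lesssim D$ by (2.7).

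For the first sum, direct calculation gives

$$h_j=b_j^{-1}\ell_j(b_j)+(1-b_j^{-1})\{\ell_j(0)+k/2\}.$$

If $b_j\ge1$, this is a convex combination, so $h_j\le\max\{\ell_j(b_j),\ell_j(0)+k/2\}$. If $b_j\le1$ and the design is $\mathcal D$, then (2.6) says that $\ell_j(b_j)\lesssim\ell_j(0)+k/2$. Since $1-b_j^{-1}\le0$, it follows that $h_j\lesssim\ell_j(b_j)$. This proves both forms of (3.2).

We next bound the tails of $L_S$. For a Borel function $q$, let

$$\mathcal L(q)=\sum_1^N\big\{q(x_i)\cdot Y_i-\tfrac12|q(x_i)|^2-\mu_i\cdot Y_i+\tfrac12|\mu_i|^2\big\}.$$

This is the log likelihood ratio on $\mathcal F_N$ of the standardized regression function $q$ against $\mu$. Put

$$\alpha_S=\sum_{j\notin S}b_ju_ju_j^T,\qquad q^*=\psi\,\alpha_S\mu+(1-\kappa)\phi\,\mu .$$

Each summand of $\mathcal L$ is concave in $q(x_i)$, and $\psi+\phi=1$. Therefore

$$L_S\le\mathcal L(q^*)+|S|k/2.\tag{3.3}$$

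Since $Ee^{\mathcal L(q^*)}=1$, we get $P[L_\emptyset\ge z]\le e^{-z}$ for all $z$. This proves (i).

For (ii) and (iii), put

$$q(x)=\psi(x)\,\alpha_S\beta_0(x-\theta)+(1-\kappa)\phi(x)\,\Sigma^{-1/2}g(x-t).$$

By (2.5) and the regularity of $g$, $|q-q^*|\le o(1)|\mu|$ uniformly. Hence $\mathcal L(q^*)\lesssim\mathcal L(q)$ by Lemma 2.

Let $Q_{\theta,k}$ be the law of the data when the standardized regression function is $q$. Put $m=\lfloor e^{k-1}\rfloor$. On $E_k'$ we have $\sum_1^m|x_i-\theta|^2=O(k)$, so for large $k$

$$E_k'\subset V_{\theta,k}=\{|\bar x_m-\theta|\le ke^{-k/2}\}.$$

On each cube of side $k^{-2}$ on which $t$ is constant, $Q_{\theta,k}$ depends on $\theta$ only through the coordinates $u_j\cdot\beta_0\theta$ with $j\notin S$. For fixed data, $V_{\theta,k}$ confines each remaining coordinate to an interval of length $O(ke^{-k/2})$. Integrating over those coordinates first, we find that the integral of $Q_{\theta,k}(V_{\theta,k})$ over the cube is $O(k^de^{-|S|k/2})$.

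A bounded set meets $O(k^{2d})$ cubes. Hence the series

$$\sum_kk^{-3d-2}e^{|S|k/2}Q_{\theta,k}(V_{\theta,k})$$

is locally integrable in $\theta$, and so is finite almost everywhere. For such $\theta$ and every real $z$,

$$P_\theta[E_k',\ \mathcal L(q)+|S|k/2\ge zk]\le e^{-zk+|S|k/2}Q_{\theta,k}(V_{\theta,k})\le e^{-zk+o(k)}.$$

Combine this with (3.2) and (3.3), sum over $S$, and let $z\uparrow a$. This proves (ii) and (iii). □

For lower bounds we use the following standard change of measure (cf. [10]).

**LEMMA 3.** *Let $Q$ be a law, for the same design and seed distribution, under which $Y_i$ is $N(\mu_i+\Delta_i,I)$ given $\mathcal F_{i-1}$. For a sequence $T\to\infty$, let $N$ be bounded stopping times and let $E\in\mathcal F_N$. If $Q(E)\to1$ and $\sum_1^N|\Delta_i|^2\le2aT+o_Q(T)$, then $P(E)\ge e^{-aT-o(T)}$.*

**PROOF.** On $\mathcal F_N$,

$$\log\frac{dQ}{dP}=\tfrac12\sum_1^N|\Delta_i|^2+\sum_1^N\Delta_i\cdot(Y_i-\mu_i-\Delta_i).$$

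Stop the last sum before $\sum|\Delta_i|^2$ exceeds $(2a+1)T$. Chebyshev's inequality then shows that it is $o_Q(T)$. So for each $\delta>0$, $E$ has a subset with $Q$-probability tending to $1$ on which $dP/dQ\ge e^{-(a+\delta)T}$. □

In the next three proofs $k=\lceil\log n\rceil$, and we use the following observation. If a compact set is covered by open half-spaces $\{H_\alpha>a\}$, then finitely many suffice. For large $n$ they still cover the set after it is multiplied by $(\log n)/k$.

**PROOF OF THEOREM 1(i).** We may assume $R(\mathcal B^c)>0$. Let $0<a<R(\mathcal B^c)$ and $K>\max_{\mathcal B}\operatorname{tr}G$. Suppose that $G_n/\log n\notin\mathcal B$, and take the first $m\le n$ with $G_m/\log n\notin\mathcal B$. Since $M$ is bounded on $J$, for large $n$ the matrix $G_m/\log n$ lies in the compact set

$$\overline{\mathcal B^c}\cap\{\operatorname{tr}G\le K\}.$$

For $G$ in this set, $G\vee I\in\overline{\mathcal B^c}$, so $R(G\vee I)>a$. By (3.1) the set is covered by half-spaces $\{H_\alpha>a\}$ with $\alpha\preceq I$. Apply Theorem 5(i) and let $a\uparrow R(\mathcal B^c)$. □

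**PROOF OF (1.12).** We may assume $R(\mathcal B)>0$. If $G\in\mathcal B$, then $G\wedge I\in\mathcal B$. So for $0<a<R(\mathcal B)$, (3.1) covers $\mathcal B$ by half-spaces $\{H_\alpha>a\}$ with rational $\alpha\succeq I$. Apply Theorem 5(ii). Only countably many null sets are excluded, and they do not depend on $\mathcal B$. □

**PROOF OF THEOREM 1(ii).** The last inequality in (3.1) and Theorem 5(iii) give the upper bound in (1.9) for compact sets. Part (i), applied to $\{\operatorname{tr}G\le K\}$ with $K\to\infty$, extends it to closed sets. The Borel–Cantelli lemma along $n_k=\lfloor e^k\rfloor$ and the monotonicity of $G_n$ then give

$$G_n/\log n\to I\quad\text{a.s.}\tag{3.4}$$

Next apply (3.3) with $N=N^*$, $K>d$, $\alpha=I$, $S=\emptyset$ and $\kappa=1$. It gives $P[D\ge\delta k]\le e^{-\delta k}$ for every $\delta>0$. By (2.7) and the Borel–Cantelli lemma, $\sum_1^{N^*}\phi_i|\mu_i|^2=o(k)$ a.s. By (3.4), $N^*=n_k$ for all large $k$. Hence, for every $r>0$,

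$$\sum_1^n|\mu_i|^2\,1\{|x_i-\theta|>r\}=o(\log n)\quad\text{a.s.}\tag{3.5}$$

Together with (1.3) and (3.4), this proves (1.10).

For the lower bound, fix a rational positive definite $\alpha$ and a rational $r>0$. Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz, equal to $1$ for $|z|\le r$ and to $0$ for $|z|\ge2r$. Define $\hat g$ by

$$\Sigma^{-1/2}\hat g=\{I+\chi(\alpha-I)\}\Sigma^{-1/2}g .$$

Then $\hat g$ is regular, and $\theta\in\Theta(\hat g)$ whenever $\theta\in\Theta(g)$ and $2r<1-|\theta|$. For almost every such $\theta$, (3.4) and (3.5) hold in the model $\hat g(x-\theta)$, whose law we denote by $Q$.

Within distance $r$ of $\theta$, the standardized regression function of that model is $\hat\mu=\alpha\mu$. Thus, with $G_n$ still defined through $\mu$, we have $Q$-a.s.

$$G_n/\log n\to\alpha^{-2},\qquad\sum_1^n|\hat\mu(x_i)-\mu_i|^2/\log n\to\|I-\alpha^{-1}\|^2=2R(\alpha^{-2}).$$

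By Lemma 3, $G_n/\log n$ lies in any given neighborhood of $\alpha^{-2}$ with $P_\theta$-probability at least $n^{-R(\alpha^{-2})-o(1)}$. There are countably many pairs $(\alpha,r)$, the matrices $\alpha^{-2}$ are dense, and $R$ is continuous. This completes the proof of (1.9). □

## 4. Lower bounds for arbitrary designs and for separable designs.

A change of Jacobian, as in the last proof, is unsuitable for an arbitrary design. Its likelihood ratio depends on the shape of $G_n$, which the design controls. We instead add to each error a matrix multiple of an average of earlier normal variables. To first order, the price of this change is the same for every design.

After linear changes of $x$ and $y$ we may assume that $\Sigma=I$ and $g'(0)=I$. Fix a positive definite matrix $A$. Let $\eta_0,\eta_1,\dots$ be i.i.d. $N(0,I)$ and independent of the seed. For $i\ge1$ put

$$\theta=A\eta_0,\qquad v_i=i^{-1}\sum_0^{i-1}\eta_j,\qquad\zeta_i=\eta_i-v_i,\qquad m_i=\theta-Av_i .$$

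By Helmert's transformation, $\zeta_1,\dots,\zeta_n,v_{n+1}$ are independent, and $\zeta_i$ has covariance $(1+i^{-1})I$. Also $v_{i+1}=v_i+\zeta_i/(i+1)$, so $m_i=-A\sum_{j<i}\zeta_j/(j+1)$.

Run the design on the responses

$$y_i=g(p_i)+\zeta_i,\qquad p_i=x_i-m_i .\tag{4.1}$$

By induction, $p_i$ is a function of the seed and $\zeta_1,\dots,\zeta_{i-1}$. Conversely, the $\zeta_i$ can be recovered from the data.

Let $Q_\theta$ be the conditional law of the data given $\theta$. We have $x_i-\theta=p_i-Av_i$. Under $Q_\theta$ and given the past, $y_i$ is $N(g(x_i-\theta)+\Delta_i,I)$, where

$$\Delta_i=(A-I)v_i+r_i,\qquad r_i=g(p_i)-g(p_i-Av_i)-Av_i .$$

We continue to define $G_n$ through $g(x-\theta)$. Fix an integer $K$, write $n=n_k=\lfloor e^k\rfloor$, and let $N=N^*$. Put $\chi_i=1$ if $g$ is linear, and $\chi_i=1\{|p_i|\le i^{-1/4}\}$ otherwise.

**LEMMA 4.** *For almost every $\theta$, the following hold $Q_\theta$-a.s. as $k\to\infty$:*

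$$\sum_1^N|\Delta_i|^2\le k\|A-I\|^2+o(k),\tag{4.2}$$

$$G_n\succeq kA^2+\sum_1^n\chi_ip_ip_i^T-o(k)I\quad\text{whenever }N=n.\tag{4.3}$$

**PROOF.** Since $\theta$ has a positive density, it suffices by Fubini's theorem to argue under the joint law.

Corollary 1 of [8] states that the sum of the squares of the first $n$ sample means of i.i.d. variables with mean $0$ and variance $\sigma^2$, divided by $\log n$, tends a.s. to $\sigma^2$. By polarization, $\sum_1^nv_iv_i^T/k\to I$ a.s. Also $i^{1/2}|v_i|^2\to0$ a.s.

Since $p_i=x_i-\theta+Av_i$, there is a constant $K'$ such that a.s. $\sum_1^N|p_i|^2\le K'k$ for all large $k$. As $1-\chi_i\le\min\{1,i^{1/2}|p_i|^2\}$, it follows that

$$\sum_1^N(1-\chi_i)|v_i|^2=o(k).\tag{4.4}$$

We always have $|r_i|=O(|v_i|)$. Along the indices with $\chi_i=1$, continuous differentiability gives $r_i=o(|v_i|)$ and $g(x_i-\theta)=x_i-\theta+o(|x_i-\theta|)$. Hence $\sum_1^N|r_i|^2=o(k)$, which proves (4.2). Moreover, when $N=n$,

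$$G_n\succeq\sum_1^n\chi_i(p_i-Av_i)(p_i-Av_i)^T-o(k)I.$$

In view of (4.4), it remains to show that the cross terms are $o(k)$. Put

$$\hat p_i=\chi_ip_i\,1\Big\{\sum_1^i|p_j|^2\le K'k\Big\},\qquad S_j=\sum_1^j\hat p_i .$$

By partial summation,

$$\sum_1^n\hat p_iv_i^T=-\sum_1^n\frac{S_j\zeta_j^T}{j+1}+S_nv_{n+1}^T .$$

Reveal $\zeta_1,\dots,\zeta_n,v_{n+1}$ in this order. Each entry on the right is then a sum of conditionally centered normal terms. By Hardy's inequality $\sum|S_j/j|^2\le4\sum|\hat p_i|^2$ and the Schwarz inequality, the conditional variances total at most $9K'k$.

The probability that a given entry exceeds $k^{2/3}$ in absolute value is therefore at most $2\exp\{-k^{1/3}/(18K')\}$, which is summable. Finally, for large $k$ with $N=n$, we have $\hat p_i=\chi_ip_i$ for all $i\le n$. This proves (4.3). □

**PROOF OF (1.11).** Exclude the null sets of Lemma 4 for all rational $A$ and all $K$. Given $\mathcal B$, take a rational positive definite $A$ with $A^2\notin\mathcal B$. Choose $\delta>0$ with $A^2-2\delta I\in\mathcal B^c$, and an integer $K>\max_{\mathcal B}\operatorname{tr}G$. The event

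$$E=\{N<n_k\}\cup\{N=n_k,\ G_{n_k}\succeq k(A^2-\delta I)\}$$

belongs to $\mathcal F_N$, and $Q_\theta(E)\to1$ by (4.3). By (4.2) and Lemma 3,

$$P_\theta(E)\ge\exp\{-kR(A^2)-o(k)\}.$$

For $n_k\le n<n_{k+1}$ we have $G_n/\log n\succeq G_{n_k}/(k+1)$. So for large $k$, $E$ implies $G_n/\log n\notin\mathcal B$. The permitted matrices $A^2$ are dense in $\mathcal B^c$, and (1.11) follows. □

The sum $\sum p_ip_i^T$ in (4.3) measures how far the design is from the sequence $m_i$. We now show that for a separable design it is at least of order $k$ when $A$ is not diagonal.

**PROOF OF THEOREM 3.** The normalization $\Sigma=I$, $g(z)=z$ preserves separability. Let $A=(a_{jl})$ be positive definite with $a_{12}\ne0$, and put

$$\rho(A)=\frac{a_{12}^2}{48(1+2|a_{12}|+2|a_{11}-1|)^2}.$$

We claim that under (4.1)

$$\liminf_kk^{-1}\sum_1^{n_k}|p_i|^2\ge\rho(A)\quad\text{a.s.}\tag{4.5}$$

Condition on $\eta_0$ and the seed. For a sequence of vectors, let the superscript $(j)$ denote the element of $\mathbb R^n$ formed by the $j$th coordinates at stages $1,\dots,n$. Define the operator $\mathcal H$ on $\mathbb R^n$ by $(\mathcal Hw)_i=i^{-1}\sum_{1\le j<i}w_j$. Its operator norm is at most $2$ by Hardy's inequality.

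The errors in (4.1) are $\varepsilon_i=y_i-(x_i-\theta)=\eta_i+(A-I)v_i$. Up to additive constants,

$$(Av)^{(1)}=\Xi\eta:=\sum_la_{1l}\mathcal H\eta^{(l)},\qquad\varepsilon^{(1)}=\Lambda\eta:=\eta^{(1)}-\mathcal H\eta^{(1)}+\Xi\eta .$$

By separability, $x^{(1)}$ is a function of $\varepsilon^{(1)}$. Given $\varepsilon^{(1)}$, the vector $p^{(1)}$ is therefore normal with covariance $\Gamma=\Xi\Pi\Xi^T$, where $\Pi$ is the orthogonal projection on the kernel of $\Lambda$. The eigenvalues of $\Gamma$ are at most $\gamma=4\|A\|^2$.

To bound $\operatorname{tr}\Gamma$ from below, define a linear map $w\mapsto Uw=\eta$ by

$$\eta^{(1)}=a_{12}\mathcal Hw,\qquad\eta^{(2)}=-w-(a_{11}-1)\mathcal Hw,\qquad\eta^{(l)}=0\quad(l>2).$$

Substitution gives $\Lambda U=0$ and $\Xi U=a_{12}(\mathcal H^2-\mathcal H)$. The operator norm of $U$ is at most $1+2|a_{12}|+2|a_{11}-1|$.

For $2i/3\le j<i$, the $(i,j)$ entry of $\mathcal H-\mathcal H^2$ is

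$$i^{-1}\Big(1-\sum_{j<l<i}l^{-1}\Big)\ge\frac1{2i}.$$

Hence $\|\mathcal H-\mathcal H^2\|^2\ge k/12-O(1)$. Since $\Xi\Pi U=\Xi U$,

$$\operatorname{tr}\Gamma=\|\Xi\Pi\|^2\ge\|\Xi U\|^2/\|U\|_{\rm op}^2\ge4\rho(A)k-O(1).$$

Whatever its mean, a normal vector $Z$ with covariance $\Gamma$ satisfies

$$Ee^{-|Z|^2/(2\gamma)}\le\det(I+\Gamma/\gamma)^{-1/2}\le e^{-\operatorname{tr}\Gamma/(4\gamma)}.$$

So $|p^{(1)}|^2\le\frac14\operatorname{tr}\Gamma$ has probability at most $e^{-\operatorname{tr}\Gamma/(8\gamma)}$. The Borel–Cantelli lemma proves (4.5), which then holds $Q_\theta$-a.s. for almost every $\theta$.

Since $W$ is not diagonal, neither is the matrix $A_*$ in (1.13). Relabel the coordinates so that its $(1,2)$ entry is nonzero. Take $A=I+s(A_*-I)$, with $0<s<1$ so close to $1$ that

$$\operatorname{tr}WA^2+\lambda_{\min}(W)\rho(A)>c .$$

This choice depends only on $W$ and $c$. Take an integer $K>c/\lambda_{\min}(W)$. By (4.3) and (4.5), for almost every $\theta$ the event

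$$\{N<n_k\}\cup\{N=n_k,\ \operatorname{tr}WG_{n_k}>c(k+1)\}$$

has $Q_\theta$-probability tending to $1$. By (4.2) and Lemma 3, its $P_\theta$-probability is at least $\exp\{-ks^2R_W(c)-o(k)\}$. For large $k$ it implies $\operatorname{tr}WG_n>c\log n$ for all $n_k\le n<n_{k+1}$. The theorem follows with $\delta=\frac12(1-s^2)R_W(c)$. □
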